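# THE PRICE OF GEOMETRY: A CUBE-ROOT LAW FOR STABLE SAMPLE REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometry-Aware Reweighting (GAR) stabilizes exponential loss weighting by using the Gram matrix of the per-sample gradients. That matrix is accessed through extra forward and backward passes, which iteration counts leave out. We determine how many passes are needed. For $L$-smooth, $\mu$-strongly convex losses with gradient disagreement $\sigma$ and temperature $\tau$, reaching the fixed point of GAR takes

$$\widetilde\Theta\Big(\sqrt{L/\mu}+\big(\sigma^2/(\mu\tau)\big)^{1/3}\Big)$$

passes. The upper bound is deterministic, and the lower bound allows randomization. It follows that minimizing the maximum of smooth convex losses to accuracy $\epsilon$ takes $\widetilde\Theta(\epsilon^{-2/3})$ passes. To our knowledge, this rate was previously attained only for affine losses. Finally, on well-conditioned problems, the optimal count is attained by fixed-step gradient descent with weights that depend only on the history of the losses.

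## 1 INTRODUCTION

Exponential weighting emphasizes difficult samples by giving sample $i$ a weight proportional to $\exp(f_i/\tau)$ (Li et al., 2023). Anonymous (2027) shows that disagreement between sample gradients then acts as extra curvature. On a problem of condition number two, the iteration count grows linearly in $\sigma^2/(L\tau)$. Their remedy, GAR, replaces the explicit step by an implicit one and removes this dependence.

The implicit step must itself be computed. The guarantees for GAR assume an exact solution, while the implementation uses three Gram–vector products per step. Some of the difficulty may therefore have moved into the inner loop. We ask: *how much of the slowdown remains when every pass through the model is counted?* And *under that accounting, does gradient geometry still outperform losses?*

The cube root of the slowdown remains, and on well-conditioned problems losses alone attain it.

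- The truncated iteration used to implement GAR can be unstable on the instance that motivates GAR (Proposition 1).
- We give a method whose pass count is the sum of the accelerated term $\sqrt{L/\mu}$ and a cube-root term (Theorem 1). It shares one low-rank Jacobian model across many steps, although the true Jacobian keeps changing.
- We prove a matching lower bound for randomized methods (Theorem 2). This also settles the cost of minimizing the maximum loss and of computing one GAR step (Corollaries 1 and 2).
- We construct a loss-only rule with memory that is optimal, up to logarithms, when $L/\mu$ is bounded (Theorem 3).

### 1.1 Related Work

The closest work concerns matrix games, which correspond to affine losses. Kornowski & Shamir (2025) prove that deterministic methods need $\widetilde\Omega(\epsilon^{-2/3})$ matrix–vector products. Karmarkar et al. (2025; 2026) first improved on the classical $\epsilon^{-1}$ rate and then reached $\widetilde O(\epsilon^{-2/3})$. We borrow their principle that a failed step should improve a low-rank model of the matrix. Their later work also uses a dyadic scheme to control movement in the simplex. Our additions are the treatment of a varying Jacobian, acceleration in $L/\mu$, and a short argument through level sets.

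For nonlinear losses, the table lists the bounds we know how to obtain from earlier work. Here $\kappa=\sigma^2/(\mu(\tau+\epsilon))$, and logarithms are omitted.

| Method | Passes, strongly convex | Passes, convex maximum loss |
|---|---|---|
| Exponential weighting | $L/\mu+\kappa$ | $\epsilon^{-2}$ |
| Accelerated smoothing (Nesterov, 2005) | $\sqrt{L/\mu}+\kappa^{1/2}$ | $\epsilon^{-1}$ |
| Accelerated prox-linear steps (Nesterov, 2004), each solved at the matrix-game rate | $\sqrt{L/\mu}+(L/\mu)^{1/6}\kappa^{1/3}$ | $\epsilon^{-5/6}$ |
| **This paper, upper and lower bounds** | $\sqrt{L/\mu}+\kappa^{1/3}$ | $\epsilon^{-2/3}$ |

Carmon et al. (2021) study the maximum loss while counting single-sample evaluations. They combine $\widetilde O(\epsilon^{-2/3})$ full evaluations with polynomially more sequential single-sample queries, so their bounds do not give ours.

Our level sets follow the bundle-level methods of Lemaréchal et al. (1995) and Lan (2015), applied in weight space. Our lower bound adapts the Wishart arguments of Sun et al. (2019) and Braverman et al. (2020). Loss histories are used for data selection by Cheng et al. (2025).

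## 2 PROBLEM SETUP

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with $n\ge2$ and average $f$. Write $\ell(x)=(f_i(x))_i$ and $G(x)=[\nabla f_1(x),\dots,\nabla f_n(x)]$. We work with the full batch and Euclidean norms. A fixed preconditioner can be removed by whitening.

**Assumption 1 (Curvature).** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth.*

**Assumption 2 (Per-sample disagreement).** *$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.*

Assumption 2 is stronger than the averaged condition of Anonymous (2027), but their hard instance satisfies it with the same $\sigma$.

Let $u$ be the uniform vector in the simplex $\Delta_n$. For $\tau\ge0$, define

$$\mathcal L(x,w)=\langle w,\ell(x)\rangle-\tau\,\mathrm{KL}(w\|u),\qquad F_\tau(x)=\max_{w\in\Delta_n}\mathcal L(x,w).$$

Thus $F_0=\max_if_i$. For $\tau>0$, we have $F_\tau=\tau\log(\frac1n\sum_ie^{f_i/\tau})$ and

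$$\mathcal L(x,w)=F_\tau(x)-\tau\,\mathrm{KL}(w\|w(x)),\qquad w(x):=\mathrm{softmax}(\ell(x)/\tau).\tag{1}$$

Let $x_\tau$ be the minimizer of $F_\tau$, with value $F_\tau^\star$. For $\tau>0$, it is the common fixed point of exponential weighting and GAR when the scores are the observed losses. Loss-gap scores are the special case obtained by subtracting a constant from each $f_i$.

**Passes.** One *pass* evaluates $\ell(x)$, $G(x)w$ or $G(x)^\top v$ at arguments chosen by the method. These are a forward pass, a backward pass and a Jacobian–vector product. A Gram–vector product costs two passes. Other computation is not charged, and $L,\mu,\sigma$ are known.

For a target accuracy $\epsilon>0$ and starting point $x_0$, put

$$\kappa=\frac{\sigma^2}{\mu(\tau+\epsilon)},\qquad B_0=\frac{(\|\nabla f(x_0)\|+\sigma)^2}{2\mu}.$$

Strong convexity gives $F_\tau(x_0)-F_\tau^\star\le B_0$. Tildes hide powers of logarithms of $n$ and of the problem parameters. No upper bound depends on $d$.

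## 3 WHY THREE FIXED-POINT ITERATIONS CAN FAIL

Given scores $s$, a Gram matrix $K=G^\top G$ and a step size $\eta$, GAR minimizes

$$Q(w)=-\langle s,w\rangle+\tfrac\eta2w^\top Kw+\tau\,\mathrm{KL}(w\|u)\tag{2}$$

over $\Delta_n$. Its implementation applies $w\mapsto\mathrm{softmax}((s-\eta Kw)/\tau)$ three times, starting from $u$. Up to an additive constant, the hard instance of Anonymous (2027) is

$$f_\pm(z)=\tfrac L4z_1^2+\tfrac L2z_2^2\pm\sigma z_2.$$

**Proposition 1 (Truncated GAR).** *On this instance, GAR with $k$ fixed-point iterations has local multiplier*

$$(1-\eta L)\sum_{j=0}^k(-\eta\sigma^2/\tau)^j$$

*in the direction $z_2$. For $k=3$, $\eta=4/(3L)$ and $\eta\sigma^2/\tau\ge2$, the multiplier is at least $5/3$, so the optimum is unstable.*

At this step size, exact GAR contracts globally. Further iterations do not close the gap, because the series diverges. Appendix A gives the calculation.

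## 4 REWEIGHTING WITH A SHARED JACOBIAN MODEL

### 4.1 One phase

For any fixed weights, the gradient covariance has trace at most $\sigma^2$. Once its top $N$ directions are known, the unmodeled curvature is only $\sigma^2/(N\tau)$. An accelerated method then needs about $\sqrt{\kappa/N}$ steps, and balancing the two costs suggests $N\approx\kappa^{1/3}$.

This calculation ignores that both the weights and the gradients move. Algorithm 1 controls both by admitting only weights under which every point evaluated so far stays above a level $c$. We abbreviate $F=F_\tau$.

**Algorithm 1** One phase of level-set reweighting

**Require:** an anchor $a$, a temperature $\tau>0$, a bound $B\ge F(a)-F^\star$, and an integer $N\ge12$.

Set $\delta=B/N$, $\theta=12/N$ and $\lambda=\mu N^2$. Initialize $x=z=a$, $c=F(a)-\delta$, $\mathcal X=\emptyset$, and the orthogonal projector $\Pi=0$. At all times,

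$$\mathcal W:=\{w\in\Delta_n:\ \mathcal L(x',w)\ge c\ \text{ for every }x'\in\mathcal X\}.$$

Repeat the following $50N$ times, then return $x$.

1. Set $y=(1-\theta)x+\theta z$. Evaluate $\ell$ at $x$, $(a+x)/2$ and $y$, and add these points to $\mathcal X$. If $\mathcal W$ is empty, go to line 5.
2. Pick $\bar w\in\mathcal W$ and define the model $\hat g(w)=G(y)\bar w+\Pi G(a)(w-\bar w)$. Let $\hat w$ maximize $\mathcal L(y,w)-\|\hat g(w)\|^2/\lambda$ over $\mathcal W$, with value $M$.
3. If $M\ge c-\delta$, set $w=\hat w$. Otherwise, set $v=-2\hat g(\hat w)/\lambda$, evaluate $\ell(y+v)$ and add $y+v$ to $\mathcal X$. In that case, go to line 5 if $\mathcal W$ has become empty, and pick any $w\in\mathcal W$ if it has not.
4. Compute $e=(I-\Pi)G(a)(w-\bar w)$ and end the iteration with one of two steps.
   - *Model step*, if $\|e\|^2>\lambda\delta/16$. Set $q=e/\|e\|$, evaluate $G(a)^\top q$, and set $\Pi\leftarrow\Pi+qq^\top$.
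   - *Gradient step*, otherwise. Set $z\leftarrow z-G(y)w/(\lambda\theta)$.
5. *Level step.* Replace $x$ by a convex combination of $\mathcal X$ with $F(x)<c$. Then set $c\leftarrow c-\delta$.

Line 2 is a GAR problem with an approximate Jacobian, restricted to $\mathcal W$. The matrix $\Pi G(a)$ is known from earlier model steps. The point in line 5 is found from the stored losses by the minimax theorem. Each iteration therefore uses at most eight passes.

### 4.2 Global guarantee: the two costs add

**Proposition 2 (One phase halves the gap).** *Suppose Assumptions 1 and 2 hold, and let $\beta=\max\{1,B/\tau\}$. There is an absolute constant $C$ such that, if*

$$\mu N^2\ge5000\,\beta L\qquad\text{and}\qquad\mu\tau N^3\ge C\beta\sigma^2\log^2N,\tag{3}$$

*then Algorithm 1 returns $x$ with $F(x)-F^\star\le B/2$.*

Keeping old points in $\mathcal X$ forces the selected weights to lie below a single vector of polylogarithmic total mass. Keeping the midpoints makes the anchor's Jacobian accurate on the samples that receive weight. Repeating the phase while lowering the temperature gives the main upper bound.

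**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $\tau\ge0$, a deterministic method finds $x$ with $F_\tau(x)-F_\tau^\star\le\epsilon$ in*

$$O\left(\Big(\sqrt{\tfrac L\mu\log n}+\kappa^{1/3}\log^{4/3}(n+\kappa)\Big)\log\big(2+\tfrac{B_0}\epsilon\big)\right)$$

*passes. Forward and backward passes suffice.*

Appendix B proves both statements.

## 5 THE CUBE ROOT CANNOT BE IMPROVED

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix $L\ge\mu>0$, $\sigma,\tau\ge0$ and $\epsilon>0$. Suppose a possibly randomized method uses at most $k$ passes and, on every instance satisfying Assumptions 1 and 2, returns an $\epsilon$-minimizer of $F_\tau$ with probability at least $2/3$. Then*

$$k+1\ge c_0\big(\sqrt{L/\mu}+\kappa^{1/3}\big).$$

*The hard instances are quadratic and have $n,d=O(\sqrt{L/\mu}+\kappa^{1/3})$.*

The cube-root term is needed even when $L=\mu$. No implementation of GAR by passes can therefore have a worst-case cost independent of $\sigma^2/\tau$.

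**Corollary 1 (Maximum loss).** *Let the $f_i$ be convex and $L$-smooth, and let Assumption 2 hold. The worst-case number of passes needed to find $x$ with $F_0(x)\le\min_{\|x'-x_0\|\le R}F_0(x')+\epsilon$ is, up to an additive constant,*

$$\widetilde\Theta\Big(1+\sqrt{LR^2/\epsilon}+(\sigma R/\epsilon)^{2/3}\Big).$$

**Corollary 2 (One GAR step).** *Suppose $K_{ii}\le\sigma^2$ for all $i$, and $0<\epsilon\le\tau$. The worst-case number of Gram–vector products needed to minimize (2) to accuracy $\epsilon$ is, up to an additive constant, $\widetilde\Theta(1+(\eta\sigma^2/\tau)^{1/3})$.*

Corollary 2 is the regularized counterpart of the matrix-game rate. Appendix C proves the results of this section.

## 6 RETURNING TO LOSS-ONLY REWEIGHTING

The slow rules of Anonymous (2027) see only the current losses. We now keep their update,

$$x_{t+1}=x_t-\eta\,G(x_t)w_t,\qquad w_t\in\Delta_n,\tag{4}$$

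and let the rule remember earlier losses. It never sees a parameter or a gradient.

**Theorem 3 (Loss history suffices).** *Suppose Assumptions 1 and 2 hold, $\tau>0$ and $\|x_0-x_\tau\|\le R$. Fix $\eta\in[1/L,\,2/(L+\mu)]$. There is a deterministic rule that chooses $w_t$ from $\ell(x_0),\dots,\ell(x_t)$ and the problem constants, for which (4) gives $\|x_T-x_\tau\|\le\epsilon$ with*

$$T=\widetilde O\Big((L/\mu)^2\big(1+\sigma^2/(\mu\tau)\big)^{1/3}\Big).$$

For bounded $L/\mu$, memory reduces the linear slowdown of exponential weighting to its cube root. Since $F_\tau$ is $(L+\sigma^2/\tau)$-smooth, Theorem 2 shows that for small $\epsilon$ no method improves on this by more than logarithmic factors.

The rule holds its weights fixed until the iterate settles, then perturbs them slightly. The resulting change in the losses reveals a Gram–vector product. Appendix D gives the proof.

## 7 CONCLUSION

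When passes are counted, gradient disagreement costs the cube root of $\sigma^2/(\mu\tau)$. This cost adds to the usual cost of conditioning, and on well-conditioned problems a loss-only rule with memory attains it.

The results are oracle bounds for full-batch convex problems and are tight up to logarithms. Algorithm 1 stores $O(N)$ vectors and solves auxiliary convex programs exactly. Theorem 3 reads losses to high precision, and we do not claim that its dependence on $L/\mu$ is optimal. We have not run experiments.

## REFERENCES

Anonymous. Loss alone is not enough: Stability and geometry in dynamic sample reweighting. Submitted to ICLR, 2027.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

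Z. Cheng, Z. Li, and J. Bian. Data-efficient training by evolved sampling. arXiv:2509.23461, 2025.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. *COLT*, 2025.

G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 2015.

C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

T. Li, A. Beirami, M. Sanjabi, and V. Smith. On tilted losses in machine learning: Theory and applications. *JMLR*, 24(142), 2023.

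Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

X. Sun, D. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

## A PROOF OF PROPOSITION 1

*Proof.* Let $m_j=w_+-w_-$ after $j$ inner iterations, so $m_0=0$. Put $y_j=(1-\eta L)z_2-\eta\sigma m_j$. The two entries of $s-\eta Kw$ differ by $2\sigma y_j$. Hence $m_{j+1}=\tanh(\sigma y_j/\tau)$, and

$$y_{j+1}=y_0-\eta\sigma\tanh(\sigma y_j/\tau).$$

The next iterate has second coordinate $y_k$, and differentiating at $z_2=0$ gives the multiplier. For $k=3$ and $\eta=4/(3L)$, it equals $(r-1)(1+r^2)/3$ with $r=\eta\sigma^2/\tau$. □

## B PROOFS FOR THE UPPER BOUND

Let $H(w,w')=\|\sqrt w-\sqrt{w'}\|$, with square roots taken coordinatewise. Recall that $H(w,w')^2\le\mathrm{KL}(w\|w')$. The following lemma is the chaining step of the Rademacher–Menshov theorem.

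**Lemma 1 (A common envelope).** *Let $p^0,\dots,p^{m-1}\in\Delta_n$. Suppose $\sum_rH(p^{j_r},p^{j_{r+1}})^2\le S$ for every increasing sequence of indices $(j_r)$. Then*

$$\sum_i\max_jp_i^j\le\big(1+\lceil\log_2m\rceil\sqrt S\big)^2.$$

*Proof.* The binary expansion of $j$ writes $\sqrt{p^j}-\sqrt{p^0}$ as a sum of increments over dyadic intervals, with at most one from each of $\lceil\log_2m\rceil$ scales. At a fixed scale, the squared norms of all increments sum to at most $S$. Their coordinatewise maximum in absolute value therefore has norm at most $\sqrt S$. Add these bounds and use $\|\sqrt{p^0}\|=1$. □

### B.1 Proof of Proposition 2

*Proof.* We count the three kinds of steps.

**Level steps.** If $\mathcal W$ is empty, then $\max_w\min_{x'\in\mathcal X}\mathcal L(x',w)<c$. By the minimax theorem, some distribution $\pi$ on $\mathcal X$ satisfies

$$\max_w\sum_{x'}\pi_{x'}\mathcal L(x',w)<c.$$

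This distribution can be computed from the stored losses, and convexity gives $F(\sum\pi_{x'}x')<c$. So line 5 is well defined, and after $k$ level steps

$$F(x)\le c+\delta=F(a)-k\delta.\tag{5}$$

Suppose the conclusion fails. Since $c$ never increases, (5) implies that throughout the run

$$c+\delta-F^\star>B/2.\tag{6}$$

Hence there are fewer than $N/2$ level steps, and $F(a)-c\le B$ at all times.

**Admissible weights are close.** Let $x^k$ be the value of $x$ after $k$ level steps. Suppose $x^k\in\mathcal X$ and $w\in\mathcal W$ at a moment when $l\ge k$ level steps have occurred. By (1) and (5),

$$\tau H(w,w(x^k))^2\le F(x^k)-\mathcal L(x^k,w)\le(l-k+1)\delta.\tag{7}$$

In particular, the vectors $w,\bar w$ in line 4 satisfy $H(w,\bar w)^2\le4\delta/\tau$. For any vectors or scalars $h_i$, Cauchy–Schwarz then gives

$$\Big\|\sum_i(w_i-\bar w_i)h_i\Big\|^2\le H(w,\bar w)^2\sum_i(\sqrt{w_i}+\sqrt{\bar w_i})^2\|h_i\|^2\le\frac{8\delta}\tau\sum_i(w_i+\bar w_i)\|h_i\|^2.\tag{8}$$

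**The anchor's Jacobian stays accurate.** Assume inductively that $\|z-x_\tau\|^2\le2B/\mu$. This holds initially by strong convexity, and we show below that gradient steps decrease this distance. By (5), the same bound holds for $x$. Therefore

$$L^2\|y-x\|^2\le8L^2\theta^2B/\mu=1152L^2B/\lambda\le LB.$$

Smooth convex functions satisfy (Nesterov, 2004, Theorem 2.1.5)

$$f_i\big(\tfrac{a+x}2\big)\le\tfrac12f_i(a)+\tfrac12f_i(x)-\tfrac1{8L}\|\nabla f_i(x)-\nabla f_i(a)\|^2.$$

Average this inequality with any $p\in\mathcal W$. The midpoint belongs to $\mathcal X$, and both $\mathcal L(a,p)$ and $\mathcal L(x,p)$ are at most $F(a)$. Thus

$$\sum_ip_i\|\nabla f_i(x)-\nabla f_i(a)\|^2\le8L(F(a)-c)\le8LB.$$

Combining the two bounds gives $\sum_ip_i\|\nabla f_i(y)-\nabla f_i(a)\|^2\le18LB$. By (8) and (3),

$$\|(G(y)-G(a))(w-\bar w)\|^2\le288\beta L\delta\le\lambda\delta/16.$$

Now $G(y)w-\hat g(w)=(G(y)-G(a))(w-\bar w)+e$. At every gradient step, we therefore have

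$$\|G(y)w-\hat g(w)\|^2\le\lambda\delta/4.\tag{9}$$

Below we use only the weaker bound $\lambda\delta/2$.

**A gradient step requires $M\ge c-\delta$.** Suppose a gradient step occurs with $M<c-\delta$. By first-order optimality, $\hat w$ remains a maximizer in line 2 when the quadratic term is linearized at $\hat w$. The vector $w$ was feasible in line 2, so

$$\mathcal L(y,w)+\langle\hat g(w),v\rangle+\tfrac\lambda4\|v\|^2\le M<c-\delta.$$

The vector $w$ is also admissible after $y+v$ is added. Smoothness, (9) and $L\le\lambda/4$ give

$$c\le\mathcal L(y+v,w)<c-\delta+\sqrt{\lambda\delta/2}\,\|v\|-\tfrac\lambda8\|v\|^2\le c,$$

a contradiction.

**Gradient steps.** Consider a gradient step and put $g=G(y)w$. The affine function $A(x')=\mathcal L(y,w)+\langle g,x'-y\rangle$ lies below $F$. By (9), $\|g\|^2\le2\|\hat g(w)\|^2+\lambda\delta$. Since $w=\hat w$ and $M\ge c-\delta$,

$$A(y)\ge c-2\delta+\frac{\|g\|^2}{2\lambda}.$$

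Also $A(x)\le c+\delta$ by (5), and $\theta A(z)=A(y)-(1-\theta)A(x)$. Using (6) and $3\delta/\theta=B/4$, we obtain

$$\langle g,z-x_\tau\rangle=A(z)-A(x_\tau)\ge c+\delta-F^\star-\frac{3\delta}\theta+\frac{\|g\|^2}{2\lambda\theta}\ge\frac B4+\frac{\|g\|^2}{2\lambda\theta}.$$

Expanding the square shows that the step decreases $\|z-x_\tau\|^2$ by at least $B/(2\lambda\theta)=B/(24\mu N)$. This closes the induction. It also shows that there are at most $48N$ gradient steps.

**Model steps.** Suppose there are at least $N$ model steps. List the $2N$ vectors $\bar w,w$ from the first $N$ of them in chronological order.

Take two listed vectors $p,p'$, chosen after $k\le l$ level steps. Applying (7) to each, with the common center $w(x^k)$, gives

$$H(p,p')^2\le4(l-k+1)\delta/\tau.$$

Along any subsequence, these bounds sum to at most $4(N/2+2N)\delta/\tau\le10\beta$. By Lemma 1, the coordinatewise maximum $\nu$ of the list satisfies $\|\nu\|_1=O(\beta\log^2N)$.

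The directions $q_1,\dots,q_N$ are orthonormal. Put $r_{ji}=\langle q_j,\nabla f_i(a)-\nabla f(a)\rangle$. The entries of $w-\bar w$ sum to zero, so at the $j$th model step $\|e\|=\sum_i(w_i-\bar w_i)r_{ji}$. By (8),

$$\frac{\lambda\delta}{16}<\frac{16\delta}\tau\sum_i\nu_ir_{ji}^2.$$

Bessel's inequality and Assumption 2 give $\sum_jr_{ji}^2\le\sigma^2$ for each $i$. Summing over $j$ yields

$$\mu\tau N^3<256\,\sigma^2\|\nu\|_1.$$

This contradicts (3) when $C$ is large enough, so there are fewer than $N$ model steps.

Every iteration ends in one of the three steps. Their total is less than $N/2+48N+N<50N$, which is the final contradiction. □

### B.2 Proof of Theorem 1

*Proof.* Suppose $F_\tau(a)-F_\tau^\star\le B$, where $B>\epsilon$. Set $\tau'=\tau+B/(8\log n)$. Since $0\le\mathrm{KL}(w\|u)\le\log n$,

$$F_{\tau'}\le F_\tau\le F_{\tau'}+B/8.$$

The gap of $a$ for $F_{\tau'}$ is thus at most $9B/8$. Run Algorithm 1 at temperature $\tau'$ with this bound. The gap of its output for $F_\tau$ is at most $9B/16+B/8=11B/16$.

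In this phase, $\beta\le9\log n$ and $\tau'\ge(\tau+\epsilon)/(8\log n)$. Condition (3) therefore holds for some

$$N=O\big(\sqrt{(L/\mu)\log n}+\kappa^{1/3}\log^{4/3}(n+\kappa)\big).$$

Starting from $B_0$, we need $O(\log(2+B_0/\epsilon))$ phases.

To avoid Jacobian–vector products, replace $G(a)^\top q$ by $(\ell(a+tq)-\ell(a))/t$. Each entry changes by at most $Lt/2$. The model $\hat g$ remains affine and changes by at most $\sqrt{50N}Lt$ on the simplex, while the formula for $e$ is unchanged. For small $t$, (9) still holds with $\lambda\delta/2$, which is all the proof used. □

## C PROOFS FOR THE LOWER BOUND AND THE COROLLARIES

**Lemma 2 (One degree of freedom is hard to detect).** *Let $S=X^\top X$, where $X$ is a standard Gaussian matrix with $p$ rows and at least $m$ columns. Consider a randomized method making $k\le m/2$ adaptive queries $v\mapsto Sv$. Its output laws for $p=m-1$ and $p=m$ are within total variation distance $\sqrt{k/m}$.*

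*Proof.* Fix the method's randomness, and assume without loss of generality that its queries are orthonormal. We claim that after $j$ queries, $S$ is a known matrix plus a residual $S_j$. Conditionally on the answers, $S_j$ is standard Wishart with $p-j$ degrees of freedom on the orthogonal complement of the queries.

For the induction, write $S_j=X_j^\top X_j$ and let $v$ be the next query. Rotate the rows so that $X_jv=\chi e_1$ with $\chi>0$. Gaussian rotation invariance gives

$$S_j=(\chi v+\xi)(\chi v+\xi)^\top+S_{j+1}.$$

Here $\chi^2\sim\chi^2_{p-j}$, the vector $\xi$ is standard Gaussian on the new complement, and $S_{j+1}$ has the claimed law. These three objects are independent. The answer is equivalent to $(\chi,\xi)$, which proves the claim.

Only the law of $\chi$ depends on $p$. With $\psi$ the digamma function, the two KL divergences between $\chi_r^2$ and $\chi_{r+1}^2$ sum to

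$$\tfrac12\big(\psi(\tfrac{r+1}2)-\psi(\tfrac r2)\big)\le\tfrac12\big(\psi(\tfrac r2+1)-\psi(\tfrac r2)\big)=\frac1r.$$

At every query $r\ge m/2$. The chain rule bounds the divergence between transcripts by $2k/m$, and Pinsker's inequality finishes the proof. □

### C.1 Proof of Theorem 2

*Proof.* Let $m\ge12$ and $p\in\{m-1,m\}$. Take $X=[Z\ \ Y]$, where $Z$ has $m$ columns and $Y$ has columns $y_1,\dots,y_{16m}$.

The singular values of an $r\times s$ Gaussian matrix with $r\ge s$ lie within $\sqrt s+t$ of $\sqrt r$, and each side of this bound fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). So with probability at least $0.99$, we have $\|Z\|\le3\sqrt m$ and all $p$ singular values of $Y$ lie in $[2\sqrt m,6\sqrt m]$.

In addition, each of the following holds with probability at least $0.98$.

- **If $p=m$,** then $\|Zx\|\ge|x_1|/50$ for all $x\in\mathbb R^m$. Indeed, the distance from the first column of $Z$ to the span of the others is distributed as $|N(0,1)|$.
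- **If $p=m-1$,** then $Z$ has a unit null vector $\xi$ with $\xi_1\ge1/(50\sqrt m)$. Indeed, its kernel is a uniformly random line.

Call a draw *good* if the singular value bounds and the relevant one of these events hold. In each case, a draw is good with probability at least $0.97$.

**The cube-root term.** Set $g_i=\frac\sigma{18m}Z^\top y_i$ and $\gamma=\frac\sigma{1800m}$. Define $32m$ losses on $\mathbb R^m$ by

$$f_{\pm i}(x)=\tfrac\mu2\|x\|^2-\gamma x_1\pm\langle g_i,x\rangle.\tag{10}$$

For a good draw, $\|g_i\|\le\sigma$, so both assumptions hold. Every pass needs one product with $Y^\top Z$ or $Z^\top Y$, and hence one query to $S$.

Let $r(x)$ be the root mean square of the numbers $\langle g_i,x\rangle$. For a good draw with $p=m$,

$$r(x)\ge\frac{\sigma\|Zx\|}{36m}\ge\gamma|x_1|.$$

Since $t\mapsto\cosh\sqrt t$ is convex, Jensen's inequality gives

$$F_\tau(x)\ge\tau\log\cosh(r(x)/\tau)-r(x)\ge-\tau.$$

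For $\tau=0$, the bound $F_0\ge0$ follows directly.

For a good draw with $p=m-1$, minimizing along $\xi$ gives

$$F_\tau^\star\le-\frac{\gamma^2}{5000\mu m}=-\Omega\Big(\frac{\sigma^2}{\mu m^3}\Big).$$

Choose $m=\lfloor c_1\kappa^{1/3}\rfloor$, with $c_1$ small enough that this value is below $-2(\tau+\epsilon)$.

Run the method for at most $k$ passes, and use one more pass to test whether its output has $F_\tau<-\tau$. The test accepts with probability at least $0.64$ when $p=m-1$, and at most $0.03$ when $p=m$. Lemma 2 forces $k+1\ge m/4$.

**The square-root term.** For $L\ge2\mu$, make every loss equal to

$$f(x)=\tfrac\mu2\|x\|^2+\frac L{36m}\|Zx\|^2-\gamma x_1,\qquad\gamma^2=\frac{\epsilon L}{22500\,m}.\tag{11}$$

For a good draw, $f$ is $L$-smooth. Each pass again needs one query to $S$. If $p=m$, then $f\ge Lx_1^2/(90000m)-\gamma x_1\ge-\epsilon$. If $p=m-1$, then

$$\min f\le-\frac{\gamma^2}{5000\mu m}<-2\epsilon$$

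for $m=\lfloor c_1\sqrt{L/\mu}\rfloor$, after decreasing $c_1$ if necessary. Testing whether the output has $f<-\epsilon$ gives $k+1\ge m/4$.

If either choice gives $m<12$, the corresponding bound is trivial for small $c_0$. Taking the larger of the two bounds proves the theorem. □

### C.2 Proof of Corollary 1

*Proof.* For the upper bound, add $\frac\epsilon{2R^2}\|x-x_0\|^2$ to every loss. Then apply Theorem 1 with $\tau=0$ and accuracy $\epsilon/2$.

For the lower bound, take $x_0=0$ and set $\mu=0$ in (10) and (11). The estimates for $p=m$ did not use $\mu$. For $p=m-1$, the point $R\xi$ has value $-\Omega(\sigma Rm^{-3/2})$ in (10) and $-\Omega(R\sqrt{\epsilon L}/m)$ in (11). These values are below $-2\epsilon$ when $m$ is a small multiple of $(\sigma R/\epsilon)^{2/3}$ and of $\sqrt{LR^2/\epsilon}$, respectively. The same tests apply. □

### C.3 Proof of Corollary 2

*Proof.* Write $K=G^\top G$, where $G$ has columns $g_i$, and define

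$$f_i(y)=s_i+\langle g_i,y\rangle+\frac{\|y\|^2}{2\eta}.$$

Then $L=\mu=1/\eta$, the disagreement is at most $2\sigma$, and $\min_y\mathcal L(y,w)=-Q(w)$. By the minimax theorem, $\min Q=-F^\star$.

Run the method of Theorem 1 from $0$. It uses only linear combinations and inner products of vectors of the form $Gb$. Store each such vector as the pair $(b,Kb)$. Then each pass costs at most one Gram–vector product.

For the output $y$, the function $\mathcal L(\cdot,w(y))$ is a quadratic with Hessian $I/\eta$. Its value at $y$ is $F(y)$ and its gradient there is $\nabla F(y)$. Since $F$ is $(1/\eta+\sigma^2/\tau)$-smooth,

$$Q(w(y))-\min Q=F^\star-F(y)+\tfrac\eta2\|\nabla F(y)\|^2\le\frac{\eta\sigma^2}\tau\big(F(y)-F^\star\big).$$

Accuracy $\epsilon/(1+\eta\sigma^2/\tau)$ in $F$ therefore suffices.

For the lower bound, use (10) with $\mu=1/\eta$ and with $\sigma/2$ in place of $\sigma$. This is an instance of (2) with zero scores and $K_{ii}\le\sigma^2$. For a good draw with $p=m$, an $\epsilon$-minimizer has $Q\le\tau+\epsilon$. For a good draw with $p=m-1$, every $w$ has $Q(w)>2(\tau+\epsilon)$. One further product evaluates $Q$, and each product costs two queries to $S$. Lemma 2 applies as before. □

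## D PROOF OF THEOREM 3

*Proof.* Rescale the variable and the losses so that $\mu=\tau=1$. Below, "polynomial" refers to $n,L,\sigma,R$ and $1/\epsilon$.

For $p\in\Delta_n$, let $x(p)$ minimize $\mathcal L(\cdot,p)$, with value $D(p)$. For $w^\star=w(x_\tau)$, we have $x(w^\star)=x_\tau$ and $D(w^\star)=F^\star$. Every $x(p)$ lies within $\sigma$ of the minimizer of $f$. Each step of (4) with weights $p$ multiplies the distance to $x(p)$ by at most $1-1/L$.

**Reading Gram products from losses.** Fix $p$, and put $\bar G=G(x(p))$ and $K=\bar G^\top\bar G$. Since $\bar Gp=0$, the columns of $\bar G$ have norm at most $2\sigma$.

For $0<h<1$, hold the weights at $p$ for enough steps to guarantee $\|x-x(p)\|\le h^2$. Then take one step with weights $(1-h)p+hv$, where $v\in\Delta_n$. The new point satisfies $\|x-x^+-\eta h\bar Gv\|\le2h^2$. Smoothness gives

$$\Big\|\frac{\ell(x)-\ell(x^+)}{\eta h}-Kv\Big\|_\infty=O\big(L^2(1+\sigma)^2h\big).$$

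Any unit vector is a combination of two simplex vectors with coefficients of size at most $\sqrt n$. The rule can therefore read $Kv$ for a unit vector $v$, and also $\ell(x(p))$, to any inverse-polynomial accuracy in $\widetilde O(L)$ steps.

**Making the answers consistent.** Run the deterministic solver of Corollary 2 with geometry coefficient $1$ and diagonal bound $4\sigma^2+1$. Let $m=\widetilde O((1+\sigma^2)^{1/3})$ be its query budget. Orthonormalize its queries as $v_1,v_2,\dots$, and read vectors $y_j$ with $\|y_j-Kv_j\|\le\zeta$. Put $\zeta'=\sqrt{2m}\,\zeta$, and answer $v_j$ by

$$\sum_{i<j}\langle v_j,y_i\rangle v_i+\Big(I-\sum_{i<j}v_iv_i^\top\Big)y_j+\zeta'v_j.$$

After at most $m$ queries, extend the $v_j$ to an orthonormal basis. In this basis, let $\widetilde K$ be the symmetric matrix whose $(i,j)$ entry is $\langle v_i,y_j\rangle$ whenever $i\ge j$ and $v_j$ was queried. Let its remaining block agree with $K$. Then $\|\widetilde K-K\|_F\le\zeta'$.

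The answers are exact products with $K'=\widetilde K+\zeta'I$, and $K\preceq K'\preceq K+2\zeta'I$. For $\zeta'\le1/2$, the run is thus an exact run on a valid Gram matrix, so it ends within its budget. Replacing $K$ by $K'$ changes (2) by at most $\zeta'$ on the simplex. The errors in the scores change it by at most their largest absolute value.

Consequently, for any inverse-polynomial $\epsilon'$, the rule finds in $\widetilde O(L(1+\sigma^2)^{1/3})$ steps an $\epsilon'$-maximizer $p^+\in\Delta_n$ of

$$M_p(w):=\mathcal L(x(p),w)-\tfrac12\|\bar Gw\|^2.$$

**Outer progress.** Strong convexity and smoothness give, for every $w\in\Delta_n$,

$$M_p(w)\le D(w)\le\mathcal L(x(p),w)-\tfrac1{2L}\|\bar Gw\|^2.$$

Take $w=(1-1/L)p+w^\star/L$. Using $\bar Gp=0$ and concavity of $\mathcal L$ in $w$,

$$M_p(w)\ge\big(1-\tfrac1L\big)D(p)+\tfrac1L\Big(\mathcal L(x(p),w^\star)-\tfrac1{2L}\|\bar Gw^\star\|^2\Big)\ge\big(1-\tfrac1L\big)D(p)+\tfrac1LF^\star.$$

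Hence

$$F^\star-D(p^+)\le(1-1/L)\big(F^\star-D(p)\big)+\epsilon'.$$

Start from $p=w(x_0)$, which satisfies $F^\star-D(p)\le\frac12\|\nabla F(x_0)\|^2\le\frac12(LR+2\sigma)^2$. Choose $\epsilon'=\epsilon^2/(16L)$. After $\widetilde O(L)$ rounds, $F^\star-D(p)\le\epsilon^2/8$. Strong convexity then gives

$$\tfrac12\|x(p)-x_\tau\|^2\le\mathcal L(x_\tau,p)-D(p)\le\epsilon^2/8.$$

Holding $p$ for $\widetilde O(L)$ further steps brings the iterate within $\epsilon$ of $x_\tau$. The total is $\widetilde O(L^2(1+\sigma^2)^{1/3})$ steps, and undoing the rescaling proves the theorem. □
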